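\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand\stdl{STd$\mathcal{L}$\xspace}
\newcommand\dl{d$\mathcal{L}$\xspace}
\newcommand\dia{\lozenge}
\newcommand\win{{\bigcirc}}
\newcommand\R{\mathbb{R}}
\newcommand\Q{\mathbb{Q}}
\newcommand\N{\mathbb{N}}
\newcommand\T{\mathbb{T}}
\newcommand\Fin{\mathcal{O}}
\newcommand\gen[1]{\langle #1\rangle}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\cis}{cis}
\DeclareMathOperator{\ph}{ph}

\title{Deciding Signal Temporal Specifications up to Timing Tolerance
for Loop-Free Hybrid Programs with Linear or Bounded Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Signal temporal dynamic logic (\stdl) expresses timed properties of all
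executions of a hybrid program. Its completeness theorem for loop-free
programs relies on an undecidable oracle. We show that an arbitrarily small
tolerance in time can replace the oracle. We consider loop-free programs
whose differential equations are linear with constant rational coefficients,
or polynomial and confined to a given bounded region and time horizon. Each
observation of a flow may be late by at most a fixed $\varepsilon>0$. If a
specification holds when the delays are chosen adversarially, then our
calculus proves that it holds when they are chosen favorably. This gives a
decision procedure up to that tolerance. If the delays are uniformly random,
the optimal probability of satisfaction is computable to any precision.
Arithmetic and dynamics stay exact. Specifications may use equalities, nested
temporal operators and alternating unbounded quantifiers, and linear flows may
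run forever in any dimension. No number-theoretic conjecture is used. We also
show that the tolerance is needed on both sides, and that one unconfined
quadratic equation restores undecidability.
\end{abstract}

\section{Introduction}\label{sec:intro}

Requirements for cars, aircraft and robots say what must happen and by when.
Signal temporal logic (STL)~\cite{MN04} states such requirements for one
execution of a hybrid system. Differential dynamic logic (\dl)~\cite{Pla08}
proves properties of all executions of a hybrid program. Ahmad and
Jeannin~\cite{AJ21} combined the two in signal temporal dynamic logic (\stdl).
Its formulas $[\alpha]\square_{[a,b]}\phi$ and $[\alpha]\dia_{[a,b]}\phi$ say
that $\phi$ holds throughout, or somewhere in, the time interval $[a,b]$ on
every sufficiently long execution of $\alpha$.

Their completeness theorem concerns programs without repetition, and is
relative to an oracle for the first-order logic of differential equations.
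This oracle cannot be implemented, because harmonic oscillators define the
integers. The theorem therefore leaves open which timed specifications can
actually be proved. Invariance has a complete calculus~\cite{PT20}. Beyond
invariance, the general methods that avoid an oracle perturb values or require
strict inequalities, and they bound the universal
quantifiers~\cite{GAC12,PQ25,AP26}. They give no guarantee for equalities,
for thresholds that a trajectory approaches, or for requirements that must
hold forever from an unbounded set of initial states.

In this paper we show that a tolerance in time alone is enough, and that the
two operators of \stdl express it. Wherever a specification inspects a flow at
time $t$, we replace that instant by the window $[t,t+\varepsilon]$. Reading
every window with $\square$ gives a stronger specification $\phi^\square$, and
reading every window with $\dia$ gives a weaker one, $\phi^\dia$. Every state
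that is inspected lies exactly on the trajectory, and exact arithmetic may be
applied to it.

Our results hold for loop-free programs in which each differential equation
is either linear with constant rational coefficients, or polynomial with a
given bound on state and duration. The contributions are the following.
\begin{itemize}
\item \emph{Completeness without an oracle.} We give a sound, effective
calculus that, for every closed specification $\phi$, proves $\phi^\dia$ or
refutes $\phi^\square$ (Theorem~\ref{thm:complete}). In particular, nested STL
over unbounded time is decidable up to timing tolerance for all such linear
systems and all semialgebraic initial sets.
\item \emph{Computable probabilities.} If the instant in each window is drawn
uniformly at random, the optimal probability of satisfying $\phi$ is
computable to any precision (Theorem~\ref{thm:value}). This needs no
robustness assumption on $\phi$.
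\item \emph{Limits.} Neither $\phi^\square$ nor $\phi^\dia$ can be replaced by
the exact specification, and the bound on nonlinear equations cannot be
dropped (Theorem~\ref{thm:limits}).
\end{itemize}
When $\phi^\square$ is false and $\phi^\dia$ is true, the decision procedure
may report either fact. We give no complexity bounds.

Section~\ref{sec:example} introduces a running example.
Section~\ref{sec:logic} defines the specifications and their readings.
Section~\ref{sec:calculus} presents the calculus and proves the theorems.
Sections~\ref{sec:future} and~\ref{sec:related} discuss future and related
work, and Section~\ref{sec:conclusion} concludes.

\section{Motivation and Running Example}\label{sec:example}

We use a variant of the traction assist example of~\cite{AJ21}. Let $p$ be the
excess of a wheel's rotation speed over its target, and let $w$ be the rate of
change of $p$. While the assist is engaged, the driveline behaves as a damped
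oscillator:
\[
\mathsf{assist}\ \equiv\ \{p'=w,\ w'=-2w-101p\}.
\]
We require that, from every initial state other than $(0,0)$ and at every
later time, the wheel speed is below its target at some point within the next
second. In STL this is $\square_{[0,\infty)}\dia_{[0,1]}(p<0)$.

This requirement has no margin in space. Since $p$ tends to $0$, replacing
$p<0$ by $p<-\delta$ makes it false for every $\delta>0$. Its margin in time
is large, since $p$ stays negative for more than $0.3$ seconds in every
period. Equalities behave in the same way. If two wheels obey this equation
and start in the same state, their speeds are equal however late we inspect
them, whereas any perturbation of values destroys the equality.

The example can be solved by hand. With several oscillating modes, however,
exact questions about zeros run into hard problems of Diophantine
approximation~\cite{COW16}. A program can also stop a flow, apply polynomials
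to the state reached, and use the results as initial values or durations of
further flows. We need to show that none of this recovers the exact instants
that the tolerance hides.

\section{Signal Temporal Dynamic Logic with Windows}\label{sec:logic}

\subsection{Hybrid Programs}

Terms $\theta$ are polynomials with rational coefficients. Loop-free hybrid
programs are given by
\[
\alpha,\beta ::= x:=\theta \mid\ ?\chi \mid x'=f(x)\ \&\ \chi \mid
\alpha\cup\beta \mid \alpha;\beta ,
\]
where $\chi$ is a formula of real arithmetic. They have the trace semantics
of~\cite{AJ21}. In a differential equation, $x$ is the vector of all variables
that the equation mentions, and parameters have derivative $0$.

\begin{definition}[Admissible equations]\label{def:admissible}
An equation $x'=f(x)$ is \emph{admissible}, with flow $\Phi_f$, in the
following two cases.
\begin{itemize}
\item It is \emph{linear}: $f(x)=Ax$ for a rational matrix $A$. Then
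$\Phi_f(x,t)=e^{At}x$ for all real $x$ and $t$.
\item It is \emph{boxed}: $f$ is any vector of terms, given with a compact
rational box $B$ and rationals $H,R>0$ such that every solution from $B$
exists on $[0,H]$ and has norm at most $R$ there. Then $\Phi_f$ is the
solution on $B\times[0,H]$. To make it total, we put $\Phi_f(x,t)=x$
elsewhere.
\end{itemize}
A program is admissible if it is loop-free, its equations are admissible, and
it enters each boxed equation only from $B$ and runs it for time at most $H$.
\end{definition}

The data $B,H,R$ are part of the input and are assumed correct. Timers and
affine equations are linear after adding variables with derivative $0$. Such a
variable can be assigned any term beforehand, so constant inputs may be
symbolic.

\subsection{Window Formulas}

\begin{definition}[Window formulas]
Window formulas are given by
\[
\phi,\psi ::= \theta_1\bowtie\theta_2 \mid \phi\wedge\psi \mid \phi\vee\psi
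\mid \forall x.\phi \mid \exists x.\phi \mid
[x'=f(x)]\win_{[\theta,\theta+\varepsilon]}\psi ,
\]
where ${\bowtie}\in\{=,\neq,<,\leq\}$, the equation is admissible, and
$\varepsilon$ is a positive rational constant. The last construct is a
\emph{window}. Different windows may have different widths.
\end{definition}

\begin{definition}[Readings]\label{def:readings}
The \emph{strong}, \emph{exact} and \emph{weak} readings $\phi^\square$,
$\phi^0$ and $\phi^\dia$ leave comparisons, connectives and quantifiers
unchanged. They read a window with body $\psi(x)$, respectively, as
\[
\forall s\in[0,\varepsilon].\ \psi^\square(\Phi_f(x,\theta+s)),\qquad
\psi^0(\Phi_f(x,\theta)),\qquad
\exists s\in[0,\varepsilon].\ \psi^\dia(\Phi_f(x,\theta+s)).
\]
Here $s$ is fresh, and $\theta$ is evaluated before the flow.
\end{definition}

By induction, $\phi^\square\to\phi^0\to\phi^\dia$. Suppose that $\theta\geq0$
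and, for a boxed equation, that $x\in B$ and $\theta+\varepsilon\leq H$. Then
the strong and weak readings of a window are the \stdl formulas obtained by
writing $\square$ and $\dia$ for $\win$. This uses two features
of~\cite{AJ21}: interval bounds are terms, and traces that are too short are
ignored.

\subsection{Normalization into Window Formulas}

Window formulas cover all \stdl specifications of admissible programs. They
also cover the extension in which trace formulas are closed under Boolean
connectives and the STL operator $\mathcal U_{[a,b]}$. In that extension the
bounds are evaluated in the first state of the trace, $b=\infty$ is allowed,
and a modality ranges over the traces of at least a specified length.

\begin{lemma}[Normalization]\label{lem:normal}
From every such state formula over admissible programs, and every rational
$\varepsilon>0$, one can compute a window formula $\phi$ with windows of width
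$\varepsilon$ such that $\phi^0$ is equivalent to the given formula.
\end{lemma}
\begin{proof}
Exact readings are closed under negation, since negation commutes with the
exact reading of a window. It remains to translate a modality. Distributing
composition over choice turns its program into a finite union of sequences of
atomic programs. A trace of such a sequence is determined by its last step, by
whether that step terminates, fails or flows forever, and by the durations
$d_i$ of the finite flows. Take a conjunction over the finitely many cases.

In each case, process the steps in order, keeping every intermediate state in
fresh variables. An assignment is an existential quantifier with an equation.
A finite flow is a universal quantifier over $d_i\geq0$, with $d_i\leq H$ if
it is boxed, followed by a window at $d_i$. The state at local time $u$ of a
flow is inspected by a window at $u$ applied to a copy of its initial state.
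This expresses the tests and evolution domains, which become hypotheses.

The global time of a position is $u$ plus the preceding durations. Hence the
order of positions, their time differences and the length of the trace are
expressed in arithmetic. Each temporal operator is now a finite combination of
quantifiers over local times. State subformulas are translated recursively.
\end{proof}

In the strong and weak readings of this translation, each stop of a flow and
each inspection of a flow is late by at most $\varepsilon$.

\subsection{Random Delays}

\begin{definition}[Value]\label{def:value}
The value $V_\phi\in[0,1]$ of a window formula in a state is defined
inductively. A comparison has value $1$ if true and $0$ if false. The
constructs $\wedge,\vee,\forall,\exists$ are read as $\min,\max,\inf,\sup$. A
window with body $\psi$ has value
\[
\frac1\varepsilon\int_0^\varepsilon V_\psi(\Phi_f(x,\theta+s))\,ds .
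\]
\end{definition}

Theorem~\ref{thm:value} shows that these integrals exist. One can think of a
game in which a controller resolves $\vee$ and $\exists$, an adversary
resolves $\wedge$ and $\forall$, and each delay is drawn uniformly and then
revealed. The value is the controller's optimal probability of winning. It is
$1$ if $\phi^\square$ holds, and $0$ if $\phi^\dia$ fails.

\subsubsection*{Running Example: Traction Assist}
With $\varepsilon=0.1$, let $\phi$ be
\[
\forall (p,w)\neq(0,0).\ \forall t\geq0.\ \exists r\in[t,t+0.9].\
[\mathsf{assist}]\win_{[r,r+0.1]}(p<0).
\]
The weak reading is exactly the requirement of Section~\ref{sec:example}. The
strong reading is true, because $p(t)=\rho e^{-t}\cos(10t+\gamma)$ with
$\rho>0$ is negative on intervals of length $\pi/10$ that recur with period
$\pi/5$. Theorem~\ref{thm:complete} therefore gives a proof of the requirement
itself.

\section{Proof Calculus}\label{sec:calculus}

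\subsection{Axioms}

Fix finitely many admissible equations. We use first-order logic in the
language of ordered rings, with symbols for $\exp,\cos,\sin$ and the
coordinates of each $\Phi_f$. Definition~\ref{def:readings} unfolds the
readings into this language. Complex numbers abbreviate pairs, and we write
\[
\cis a=\cos a+i\sin a,\qquad E(a+ib)=\exp a\cdot\cis b .
\]
For a function $h(t,x)$, the Lie derivative is
$Lh=\partial_th+\nabla_xh\cdot f$. The axioms are the following.
\begin{description}
\item[(rcf)] The axioms of real closed ordered fields.
\item[(exp)] $\exp(a+b)=\exp a\cdot\exp b$ and $\exp a\geq1+a$. Every $a>0$ is
a value of $\exp$.
\item[(cis)] $\cis(a+b)=\cis a\cdot\cis b$, $|\cis a|=1$ and
$|\cis a-1-ia|\leq a^2/2$.
\item[(lin)] For a linear equation,
$\Phi_f(x,t)=\sum_\lambda E(\lambda t)\,p_\lambda(t)\,x$. Here
$e^{At}=\sum_\lambda e^{\lambda t}p_\lambda(t)$ is the expansion over the
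eigenvalues of $A$. The $p_\lambda$ are computable matrices of polynomials
with algebraic, hence definable, coefficients.
\item[(box)] For a boxed equation, $\Phi_f(x,0)=x$. Also $|\Phi_f(x,t)|\leq R$
on $B\times[0,H]$, and $\Phi_f(x,t)=x$ elsewhere.
\item[(mv)] Let $a<b$, with $x\in B$ and $[a,b]\subseteq[0,H]$ if the equation
is boxed. Let $h$ be a semialgebraic function, with parameters, that is $C^1$
near $(t,\Phi_f(x,t))$ for all $t\in[a,b]$. Then for some $\xi\in[a,b]$,
\[
h(b,\Phi_f(x,b))-h(a,\Phi_f(x,a))=(b-a)\,(Lh)(\xi,\Phi_f(x,\xi)).
\]
\end{description}
The schema (mv) has one instance for each formula of real arithmetic offered
as the graph of $h$. It is the mean value theorem along solutions, and plays
the role of differential induction in \dl. The axioms are recursively
enumerable and true in $\R$, so the calculus is sound. We write $\vdash$ for
provability.

\subsection{Completeness and Computability}

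\begin{theorem}\label{thm:complete}
For every closed window formula $\phi$ over admissible equations,
$\vdash\phi^\dia$ or $\vdash\neg\phi^\square$. In particular, if
$\phi^\square$ is true, then $\phi^\dia$ is provable. An algorithm finds one
of the two proofs.
\end{theorem}

\begin{theorem}\label{thm:value}
For window formulas over admissible equations, every integrand in
Definition~\ref{def:value} is continuous outside a countable set, and hence
Riemann integrable. Given a closed such formula $\phi$ and $n\in\N$, an
algorithm computes a rational number within $2^{-n}$ of $V_\phi$.
\end{theorem}

Here is what the theorems say about a single linear equation.

\begin{corollary}\label{cor:linear}
Let $A$ be a rational matrix, let $X$ and $S$ be semialgebraic sets defined
over $\Q$, and let $\varepsilon>0$ be rational. Consider the trajectories of
$x'=Ax$ from $X$ on $[0,\infty)$.
\begin{enumerate}
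\item Let $\zeta$ be an STL formula in negation normal form with polynomial
atoms. Its operators may be nested, and its interval bounds may be terms in
the initial state or $\infty$. Obtain $\zeta^\square$ and $\zeta^\dia$ by
replacing each literal $\ell$ with $\square_{[0,\varepsilon]}\ell$ and
$\dia_{[0,\varepsilon]}\ell$. An algorithm either proves that all trajectories
satisfy $\zeta^\dia$, or proves that some trajectory violates $\zeta^\square$.
\item Let $a,b$ be terms. If every trajectory stays in $S$ during some
subinterval of $[a,b]$ of length $\varepsilon$, then the calculus proves that
every trajectory meets $S$ during $[a,b]$.
\item The worst-case time spent in $S$ during a window,
\[
\sup_{x\in X,\ t\geq0}\ \operatorname{length}
\{s\in[t,t+\varepsilon]: e^{As}x\in S\},
\]
is computable to any precision from $A,X,S,\varepsilon$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (1), write the semantics of $\zeta$ with quantifiers over times, use one
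window per literal, and apply Theorem~\ref{thm:complete}. Let $\psi$ be
$[x'=Ax]\win_{[t,t+\varepsilon]}(x\in S)$. For (2), apply
Theorem~\ref{thm:complete} to
$\forall x\in X.\,\exists t\in[a,b-\varepsilon].\,\psi$. For (3), apply
Theorem~\ref{thm:value} to $\exists x\in X.\,\exists t\geq0.\,\psi$.
\end{proof}

We prove the theorems by comparing two arbitrary models of the axioms.
Section~\ref{sec:matches} builds partial isomorphisms that preserve arithmetic
exactly, but preserve $E$ only up to an infinitesimal relative error. Such an
error still matters, because polynomials can amplify it.
Section~\ref{sec:generic} contains the main step. After a generic delay, the
true flows of the two models satisfy exactly the same polynomial conditions,
and an infinitesimal change of the delay repairs everything else.

\subsection{Matches Between Models}\label{sec:matches}

Let $K$ and $K'$ be $\aleph_1$-saturated models of the axioms. Every model has
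such an elementary extension. \emph{Saturation} means that a countable set of
first-order conditions, in countably many variables and parameters, has a
solution whenever each finite subset has one.

An element is \emph{finite} if an integer bounds its absolute value. The
finite elements form a ring $\Fin$, and the standard part $\st:\Fin\to\R$ is
onto. For nonzero $a,b$ we write $a\asymp b$ if $a/b$ and $b/a$ are finite,
and $a\sim b$ if $\st(a/b)=1$. We write $a=o(b)$ if $\st(a/b)=0$. This
notation extends to $K[i]$.

By (exp), $\exp$ is an increasing isomorphism from $(K,+)$ onto
$(K_{>0},\cdot)$. Call its inverse $\log$. For infinite $b>0$ we have
$0<\log b\leq2\sqrt b$, so $\log b=o(b)$. For finite $a$ and large $n\in\N$,
the axioms give
\[
(1+a/n)^n\leq\exp a\leq(1-a/n)^{-n},\qquad
|\cis a-(1+ia/n)^n|\leq\frac{a^2}{2n}\,|1+ia/n|^n .
\]
Hence $\st E(z)=e^{\st z}$ for finite $z\in K[i]$. The \emph{phase} of
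$a\in K$ is $\ph(a)=\st\cis a$. This is a homomorphism from $(K,+)$ to the
unit circle $\T$. We apply it to tuples coordinatewise.

The letter $F$ always denotes a countable real closed subfield of $K$, and
$F\gen b$ is the real closure of $F(b)$ in $K$. An \emph{embedding} is an
embedding of ordered fields. It preserves $\st$, $\asymp$ and $\sim$. So an
embedding that preserves phases on $F$ also preserves the phase of each
element of $F+\Fin$ in its domain.

We use standard facts about real closed fields~\cite{vdD98}. An embedding of
$F$ extends uniquely to $F\gen b$ with $b\mapsto b'$ when corresponding
polynomials have the same signs at $b$ and $b'$. For a single element
$b\notin F$, this means that $b$ and $b'$ lie in corresponding cuts.
Embeddings preserve semialgebraic conditions. Every element of $F\gen b$ is
$h(b)$ for a function $h$ that is semialgebraic over $F$ and $C^1$ near $b$:
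write the element as a function of a transcendence basis contained in $b$.

Call $b\neq0$ \emph{new} over $F$ if $b\asymp a$ holds for no $a\in F$. We
need three elementary observations.
\begin{description}
\item[(V1)] For a tuple $b$ and nonzero $a\in F\gen b$, there are $m\geq1$ and
a rational function $\rho$ over $F$ with $a^m\asymp\rho(b)$. Indeed, in a
nontrivial relation $\sum_kP_k(b)a^k=0$, two nonzero terms are related by
$\asymp$.
\item[(V2)] Let $b\notin F$ be a single element. If $F\gen b$ has a new
element, then $b-\beta$ is new for some $\beta\in F$. If $b>0$ is new, then
each positive element of $F\gen b$ is $\asymp ab^q$ for some $a\in F_{>0}$ and
$q\in\Q$. To see this, factor $\rho$ in (V1) over $F[i]$ and use
$|b-\beta-i\gamma|\asymp\max(|b-\beta|,|\gamma|)$.
\item[(V3)] If $b\notin F+\Fin$ and $c-b$ is finite, then $\rho(c)\sim\rho(b)$
for every nonzero rational function $\rho$ over $F[i]$. Indeed, every factor
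$b-\beta$ with $\beta\in F[i]$ is infinite.
\end{description}

The first two lemmas correct phases. They use the idea of moving along an
asymptotic direction and dividing by the subtorus that it generates, as in the
work of Peterzil and Starchenko~\cite{PS18}.

\begin{lemma}[Steering]\label{lem:steer}
Let $M\subseteq K$ be a subfield and $\Omega$ a nonempty set of embeddings
$M\to K'$. Suppose that every tuple $u\in M^n$ satisfies one of the following.
\begin{enumerate}
\item[(i)] $\ph(ju)=\ph(u)$ for all $j\in\Omega$.
\item[(ii)] There is a nonzero $v\in\R^n$ such that, for all $j\in\Omega$ and
$\tau\in\Q$, some $j'\in\Omega$ has $\st(j'u-ju)=\tau v$.
\end{enumerate}
Then for every tuple $u$ and real $\eta>0$, some $j\in\Omega$ has
$|\ph(ju)-\ph(u)|<\eta$.
\end{lemma}
\begin{proof}
We use induction on $n$. Only case (ii) needs an argument. The closure of
$\{(e^{i\tau v_1},\dots,e^{i\tau v_n}):\tau\in\Q\}$ is a subtorus of $\T^n$ of
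dimension $k\geq1$. Applying a matrix in $\mathrm{GL}_n(\mathbb Z)$ to $u$ and
$v$, we may assume that it is $\T^k\times\{1\}^{n-k}$. By induction, choose
$j$ that approximates the phases of the last $n-k$ coordinates. Then (ii)
lets us approximate the first $k$ phases without changing the others.
\end{proof}

\begin{lemma}[Phase correction]\label{lem:phase}
Let $\iota:F\to K'$ be an embedding that preserves phases, let $b\in K$, and
let $j_0$ extend $\iota$ to $F\gen b$. Then some extension $j$ of $\iota$ to
$F\gen b$ preserves phases and has $ja\sim j_0a$ for all $a\neq0$.
\end{lemma}
\begin{proof}
Let $\Omega$ be the set of extensions $j$ with $ja\sim j_0a$ for all $a\neq0$.
We check the hypothesis of Lemma~\ref{lem:steer} for a tuple with coordinates
$u_l=h_l(b)$. If all $u_l$ lie in $F+\Fin$, then (i) holds. Otherwise, among
the coordinates outside $F+\Fin$, let $u_1$ have the largest $|h_l'(b)|$. Then
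$F\gen{u_1}=F\gen b$, and $h_1'(b)\neq0$ since $u_1\notin F$. By the chain
rule, each coordinate outside $F+\Fin$ is $u_l=k_l(u_1)$ with $k_l$
semialgebraic over $F$ and $|k_l'(u_1)|\leq1$. Put $v_l=\st k_l'(u_1)$ for
these coordinates and $v_l=0$ for the others. Then $v_1=1$.

Let $j\in\Omega$ and $\tau\in\Q$. All points at finite distance from $ju_1$
lie in the same cut over $\iota F$. So $\iota$ has an extension $j'$ with
$j'u_1=ju_1+\tau$. The mean value theorem for $k_l$ gives
$\st(j'u-ju)=\tau v$. For $a\neq0$, (V1) gives $a^m=c\,\rho(u_1)$ with
$c\asymp1$. Both embeddings preserve $\st c$ and the sign of $a$, so (V3)
gives $j'a\sim ja$. Thus $j'\in\Omega$ and (ii) holds.

Membership in $\Omega$ and preservation of phases are countably many
first-order conditions on $jb$. By Lemma~\ref{lem:steer}, every finite subset
of them has a solution. Saturation finishes the proof.
\end{proof}

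\begin{definition}[Match]
A \emph{match} from $K$ to $K'$ is an embedding $\iota:F\to K'$ such that:
\begin{description}
\item[(M1)] $\iota$ preserves phases;
\item[(M2)] for every $a\in F_{>0}$ there is $c\in F$ such that $\log a-c$ and
$\log\iota a-\iota c$ are finite and have the same standard part.
\end{description}
\end{definition}

The inverse of a match is a match, and so is the identity on its domain. The
embedding of the real algebraic numbers is a match. If (M2) holds for $a$ with
one $c$, it holds with every $c\in F$ for which $\log a-c$ is finite. So
$\iota(\exp c)\sim\exp(\iota c)$ whenever $c,\exp c\in F$.

The elements satisfying (M2) include all positive $a\asymp1$, and they are
closed under products and rational powers. Therefore \emph{an extension of a
match that preserves phases and adds no new element is a match}.

The next proof adapts the iterated logarithm argument of
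Ressayre~\cite{Res93} and of van den Dries, Macintyre and
Marker~\cite{DMM94}. We choose the images in reverse order, so that phases can
be corrected at each step.

\begin{lemma}[Extension]\label{lem:extend}
Every match extends to one whose domain contains a given element of $K$, and
to one whose image contains a given element of $K'$.
\end{lemma}
\begin{proof}
By symmetry it suffices to prove the first claim. Let $D\subseteq K$ be a
countable real closed field, closed under $\exp$ and $\log$, that contains the
domain and the given element. By Zorn's lemma, take a maximal extending match
$\iota:F\to K'$ with $F\subseteq D$. Suppose that $F\neq D$.

\emph{Step 1: for $b\in D\setminus F$, the field $F\gen b$ has a new element.}
Otherwise, realize the cut of $b$ in $K'$ by saturation and apply
Lemma~\ref{lem:phase}. The result is a larger match.

\emph{Step 2: for $c\in F$, the element $b=\exp c$ is not new.}
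Suppose that it is. For $a\in F_{>0}$ choose $c_a$ by (M2). Then $c-c_a$ is
infinite, and its sign decides both whether $b>a$ and whether
$\exp(\iota c)>\iota a$. So $b$ and $\exp(\iota c)$ lie in corresponding cuts.
Lemma~\ref{lem:phase} gives an extension $j$ that preserves phases and has
$jb\sim\exp(\iota c)$. Then $b$ satisfies (M2), and by (V2), $j$ is a larger
match.

\emph{Step 3: iterated logarithms.}
By Step 1, $D$ has a new element $b_0$, which we may take positive and
infinite. Suppose that $b_n\in D$ is new, positive and infinite. By Step 2,
$\log b_n\notin F+\Fin$. By Step 1 and (V2),
\[
\log b_n=\beta_n+\sigma_nb_{n+1},\qquad \beta_n\in F,\quad \sigma_n=\pm1,
\]
where $b_{n+1}$ is new, positive and infinite. The ratio $\beta_n/\log b_n$ is
finite, since otherwise $b_{n+1}\asymp\beta_n$. Hence $b_{n+1}=o(b_n)$.

Fix $N$ and put $F_n=F\gen{b_n,\dots,b_N}$. For $n=N,\dots,0$ we extend
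$\iota$ to an embedding $j$ of $F_n$ that preserves phases and satisfies
\begin{equation}\label{eq:chain}
jb_k\sim\exp(\iota\beta_k+\sigma_k\,jb_{k+1})\qquad(n\leq k<N).
\end{equation}
We show along the way that each positive element of $F_n$ is
$\asymp a_0\prod_{k=n}^Nb_k^{q_k}$ with $a_0\in F_{>0}$ and $q_k\in\Q$. For
$n=N$, use saturation, Lemma~\ref{lem:phase} and (V2).

Suppose that this is done for $n+1$, and let $a\in F_{n+1}$ be positive. Write
$a$ in the above form and choose $c$ for $a_0$ by (M2). Then
\[
\log a=c+o(b_{n+1}),\qquad \log ja=\iota c+o(jb_{n+1}).
\]
Put $d=\beta_n-c+\sigma_nb_{n+1}\in F_{n+1}$. Since $b_{n+1}$ is new over $F$,
we have $|d|\geq b_{n+1}/2$. With $b'=\exp(\iota\beta_n+\sigma_njb_{n+1})$, it
follows that
\[
\log(b_n/a)\sim d,\qquad\log(b'/ja)\sim jd .
\]
Both are infinite, with the same sign. So $b_n$ is new over $F_{n+1}$, and
$b_n$ and $b'$ lie in corresponding cuts. Lemma~\ref{lem:phase} and (V2)
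complete the step.

Since $N$ was arbitrary, saturation gives an extension of $\iota$ to
$F\gen{b_0,b_1,\dots}$ that preserves phases and satisfies \eqref{eq:chain}
for all $k$. Every $b_k$ then satisfies (M2), with $c=\log b_k$. By the
product form above, so does every positive element. This larger match
contradicts maximality.
\end{proof}

\subsection{Generic Delays}\label{sec:generic}

Fix an admissible equation, a match $\iota:F\to K'$, and an initial state $x$
and time $t$ in $F$. If the equation is linear, use Lemma~\ref{lem:extend} to
assume that $E(\lambda t)\in F[i]$ for every eigenvalue $\lambda$. Then (M1)
and (M2) give
\begin{equation}\label{eq:modes}
\iota E(\lambda t)\sim E(\lambda\,\iota t)
\end{equation}
for every sum $\lambda$ of eigenvalues. We regard $K$ and $K'$ as disjoint and
write
\[
y(r)=\Phi_f(x,t+r)\quad(r\in K),\qquad
y(r)=\Phi_f(\iota x,\iota t+r)\quad(r\in K').
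\]
In statements about $K'$, parameters from $F$ are read through $\iota$. The
next lemma says that a polynomial along the flow, however large or small it
is, has the same analytic shape in both models.

\begin{lemma}[Expansion]\label{lem:expand}
After removing at most two points from $\R$, each remaining open interval $I$
has the following property. For every degree $d$ there are
\begin{itemize}
\item a vector $g$ of $N\geq1$ analytic functions $I\to\mathbb C$, linearly
independent over $\mathbb C$, and
\item a linear map $J$, with matrix over $F[i]$, from polynomials of degree at
most $d$ to $N$-vectors,
\end{itemize}
such that the following holds in both models. Let $P$ be any polynomial of
degree at most $d$ with coefficients in the model, and let $\st r\in I$. If
$JP=0$, then $P(y(r))=0$. Otherwise,
\begin{equation}\label{eq:expand}
\st\frac{P(y(r))}{|JP|}=\st\Big(\frac{JP}{|JP|}\Big)\cdot g(\st r).
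\end{equation}
\end{lemma}
\begin{proof}
\emph{Linear equations.} Take $I=\R$. By (lin) and the addition formulas,
\[
P(y(r))=\sum_{\lambda,k}c_{\lambda,k}(P,x,t)\,E(\lambda t)\cdot r^kE(\lambda r).
\]
Here $\lambda$ ranges over the distinct sums of at most $d$ eigenvalues, and
$k$ is bounded. Each $c_{\lambda,k}$ is linear in $P$ and polynomial in $x,t$,
with algebraic coefficients. Put
$(JP)_{\lambda,k}=c_{\lambda,k}(P,x,t)E(\lambda t)$ and
$g_{\lambda,k}(s)=s^ke^{\lambda s}$. The claim follows in $K$. In $K'$, each
summand acquires the factor $E(\lambda\,\iota t)/\iota E(\lambda t)$, whose
standard part is $1$ by \eqref{eq:modes}.

\emph{Boxed equations.} If $t$ is finite, remove the points $-\st t$ and
$H-\st t$. If $x\notin B$, or $t$ is infinite, or $\st t+I$ misses $[0,H]$,
then $y(r)=x$, and we take $g=1$ and $JP=P(x)$. So assume that $x\in B$ and
$\st t+I=(0,H)$.

Let $\mu(Y)$ be the vector of monomials of degree at most $d$. The
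$\Q[Y]$-modules generated by $\mu,L\mu,\dots,L^k\mu$ form an ascending chain.
By Hilbert's basis theorem, $L^N\mu=\sum_{k<N}a_kL^k\mu$ for some $N\geq1$ and
$a_k\in\Q[Y]$; compare~\cite{NY99,PT20}. Hence
\begin{equation}\label{eq:lie}
L^NP=\sum_{k<N}a_kL^kP
\end{equation}
for every $P$ of degree at most $d$. For $\tau\in[0,H]$, let $z(\tau)$ be the
vector $(L^kP)_{k<N}$ evaluated at $\Phi_f(x,\tau)$. Put $JP=z(0)$.

Let $W=\sum_{k<N}(L^kP)^2$. By \eqref{eq:lie}, there is $\kappa\in\N$ with
$|LW|\leq\kappa W$ on the ball $|Y|\leq R$. For an integer $m\geq\kappa(H+1)$,
the function $W\cdot(H+1-\tau)^m$ has nonpositive Lie derivative along the
flow. So (mv) gives $|z(\tau)|^2\leq(H+1)^m|JP|^2$. This settles the case
$JP=0$.

Otherwise, the curve $(\Phi_f(x,\tau),z(\tau)/|JP|)$ is bounded by an integer.
By (mv) and \eqref{eq:lie}, the difference quotients of each coordinate are
values of a fixed rational polynomial at intermediate points of the curve. The
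curve is therefore Lipschitz with an integer constant. Its standard part
depends only on $\st\tau$, and solves the corresponding real differential
equation. By uniqueness, its first part is the real solution from $\st x$.
Along that solution, \eqref{eq:lie} is a scalar linear equation of order $N$
with analytic coefficients. Let $G_0,\dots,G_{N-1}$ be its solutions with
$G_k^{(l)}(0)=\delta_{kl}$ for $l<N$. Then \eqref{eq:expand} holds with
$g_k(s)=G_k(\st t+s)$, and these functions are linearly independent on $I$.
The same argument in $K'$ gives the same $g$, because $\iota$ preserves
$\st x$ and $\st t$.
\end{proof}

Let $F_1=F\gen{y(q):q\in\Q}$, computed in $K$. Call $s_0\in I$ \emph{generic}
if $c\cdot g(s_0)\neq0$ for every degree $d$ and every nonzero $c$ that is the
standard part of a vector over $F_1[i]$. There are countably many such
functions $c\cdot g$, and each is analytic and nonzero. So all but countably
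many reals are generic.

\begin{lemma}[Generic delay]\label{lem:generic}
Let $s_0$ be generic, choose $s\in K$ with $\st s=s_0$, and put
$M=F\gen{y(s)}$. Let $\mathcal N$ be the set of $r$ in $K$ or $K'$ with
$\st r=s_0$.
\begin{enumerate}
\item $M$ has no new element over $F$. For each $r\in\mathcal N$ there is an
embedding $j_r$ of $M$ with $j_ry(s)=y(r)$. It extends the identity on $F$ if
$r\in K$, and $\iota$ if $r\in K'$.
\item If $u\in M^n$ has a coordinate outside $F+\Fin$, then there are an
infinite $a\in F$ and a nonzero $v\in\R^n$ such that
\[
\st(j_{r+\tau/a}u-j_ru)=(\st\tau)\,v
\]
for all $r\in\mathcal N$ and all finite $\tau$ in the same model as $r$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $P\in F[Y]$. If $JP=0$, then $P(y(r))=0$ in both models. Otherwise,
the right side of \eqref{eq:expand} is nonzero at $s_0$. So $P(y(r))$ has one
fixed sign, in both models, for all $r$ with $\st r$ near $s_0$. Moreover
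$P(y(s))\asymp|JP|\in F$. The signs give the embeddings $j_r$, and (V1) shows
that $M$ has no new element. We have also shown \emph{persistence}: a
semialgebraic condition over $F$ that holds at $y(s)$ holds at $y(r)$ whenever
$\st r$ lies in a suitable real neighborhood of $s_0$.

(2) Here $M\neq F$, so we are not in the constant case of
Lemma~\ref{lem:expand}, and (mv) applies to $y$. We first prove the following
claim. Let $b=h(y(s))$, where $h$ is semialgebraic over $F$ and $C^1$ near
$y(s)$.
\begin{quote}
If $(Lh)(y(s))$ is finite, then $b\in F+\Fin$.
\end{quote}
By persistence, there is a real interval around $s_0$ on which $h$ is $C^1$
near $y(r)$ and $|(Lh)(y(r))|$ is bounded by an integer. Choose a rational $q$
in this interval and put $c=h(y(q))\in F_1$. By (mv), $b-c$ is finite.

Suppose that $b\notin F+\Fin$. Choose $Q\in F[Y,Z]$ such that $Q(y(s),Z)$ is a
nonzero polynomial with root $b$. Then $\rho(Z)=J(Q(\cdot,Z))$ is a vector of
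polynomials over $F[i]$. It is nonzero, since otherwise $Q(y(s),Z)$ would
vanish on all of $K$. By (V3), $\rho_k(b)\sim\rho_k(c)$ for every nonzero
entry $\rho_k$. Applying \eqref{eq:expand} to $P=Q(\cdot,b)$ gives
\[
0=\st\Big(\frac{\rho(b)}{|\rho(b)|}\Big)\cdot g(s_0)
 =\st\Big(\frac{\rho(c)}{|\rho(c)|}\Big)\cdot g(s_0).
\]
As $\rho(c)/|\rho(c)|$ is a unit vector over $F_1[i]$, this contradicts
genericity. The claim follows.

Now write $u_l=h_l(y(s))$ and put $\dot u_l=(Lh_l)(y(s))\in M$. By the claim,
some $\dot u_l$ is infinite. By (1), choose $a\in F$ with
$a\asymp\max_l|\dot u_l|$, and put $v=\st(\dot u/a)\neq0$. Every point between
$r$ and $r+\tau/a$ lies in $\mathcal N$. So (mv) gives, for each $l$, some
$\xi\in\mathcal N$ with
\[
j_{r+\tau/a}u_l-j_ru_l=\tau\,j_\xi(\dot u_l/a).
\]
Embeddings preserve standard parts, which gives the result.
\end{proof}

\subsection{Proof of Completeness}

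\begin{proof}[Proof of Theorem~\ref{thm:complete}]
We show by induction on $\phi$ that, for every match $\iota:F\to K'$ and every
assignment $z$ of elements of $F$ to the free variables,
\begin{equation}\label{eq:transfer}
K\vDash\phi^\square(z)\quad\Longrightarrow\quad K'\vDash\phi^\dia(\iota z).
\end{equation}
Embeddings preserve comparisons, and the connectives are immediate. For
$\exists$, Lemma~\ref{lem:extend} adds a witness from $K$ to the domain. For
$\forall$, it adds an arbitrary element of $K'$ to the image.

Consider a window with body $\psi$. Let $t\in F$ be the value of $\theta$, and
adopt the setting of Section~\ref{sec:generic}. Choose a generic
$s_0\in(0,\varepsilon)$, and take $s$ and $M$ as in Lemma~\ref{lem:generic}.
By hypothesis, $\psi^\square$ holds at $y(s)$.

The set $\Omega=\{j_r:r\in K',\ \st r=s_0\}$ satisfies the hypothesis of
Lemma~\ref{lem:steer}. Indeed, tuples in $F+\Fin$ satisfy (i), and all other
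tuples satisfy (ii) by Lemma~\ref{lem:generic}(2). So any finitely many phases
can be approximated by a choice of $r$. Since $j_r(h(y(s)))=h(y(r))$, these
are first-order conditions on $r$. As $M$ is countable, saturation gives
$r\in K'$ with $\st r=s_0$ such that $j_r$ preserves all phases. Since $M$ has
no new element, $j_r$ is a match. By induction, $\psi^\dia$ holds at $y(r)$.
As $0<r<\varepsilon$, this proves \eqref{eq:transfer}.

Let $\phi$ be closed, and suppose that $\neg\phi^\square$ is not provable.
Then $\phi^\square$ holds in some $\aleph_1$-saturated model $K$. Apply
\eqref{eq:transfer} to the match on the real algebraic numbers. It shows that
$\phi^\dia$ holds in every $\aleph_1$-saturated model, and hence in every
model. By G\"odel's completeness theorem, $\vdash\phi^\dia$. The second claim
follows from soundness. The algorithm enumerates proofs until it finds one of
the two.
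\end{proof}

\subsection{Proof of Computability}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
We extend the calculus so that $V_\phi$ is a term. Add a symbol, with its
definition, for every total function that is semialgebraic over $\Q$. These
include $\min$, $\max$ and the indicators of comparisons. Then close the
language under forming $\sup_su$ and $\int_a^bu\,ds$ from a term $u$, each as
a new function symbol of the remaining variables. Add axioms saying that,
whenever the terms involved are bounded as functions of $s$:
\begin{itemize}
\item $\sup_su$ is the least upper bound of $u$;
\item the integral is linear, additive over adjacent intervals, and monotone
for $a\leq b$;
\item $\int_a^b1\,ds=b-a$ and
$\int_a^bu(s+\sigma)\,ds=\int_{a+\sigma}^{b+\sigma}u(s)\,ds$.
\end{itemize}
By a theorem of Banach~\cite{Ban23}, the Lebesgue integral extends to a
positive, linear, translation-invariant functional on all bounded functions of
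bounded support. With this interpretation the axioms hold in $\R$. We use it
to define $V_\phi$ for now, and show below that the Riemann integral suffices.

We prove by induction on $\phi$ that, for all $\aleph_1$-saturated models
$K,K'$ of the extended axioms, all matches $\iota:F\to K'$ and all $z$ in $F$,
\begin{equation}\label{eq:value}
\st V_\phi(z)=\st V_\phi(\iota z).
\end{equation}
Comparisons and connectives are immediate. The standard part of a supremum is
the supremum of the standard parts, so the quantifier cases follow from
Lemma~\ref{lem:extend}.

Consider a window with body $\psi$, in the setting of
Section~\ref{sec:generic}. Put $U(r)=V_\psi(y(r))$ in both models. Fix a
generic $s_0$ and a rational $\eta>0$, and use the notation of
Lemma~\ref{lem:generic}.

\emph{Step 1: near $s_0$, the value depends continuously on the phases.}
For $r\in\mathcal N$, let $\Theta_r=\ph\circ j_r\in\T^M$. If
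$\Theta_r=\Theta_{r'}$, then $j_{r'}\circ j_r^{-1}$ preserves phases. It
extends $\iota$, $\iota^{-1}$ or an identity match, and adds no new element.
So it is a match, and by induction $\st U(r)=\st U(r')$.

By saturation, the set of pairs $(\Theta_r,\st U(r))$ is closed in the compact
metrizable space $\T^M\times[0,1]$. It is therefore the graph of a continuous
function on a compact set. On that set, the functions
$\Theta\mapsto\Theta(u)$, for $u\in M$, span a unital algebra that separates
points and is closed under conjugation. By the Stone--Weierstrass theorem,
there are $u_1,\dots,u_m\in M$ and $c_0,\dots,c_m\in\Q[i]$ with
\[
\Big|\st U(r)-c_0-\sum_{k=1}^mc_k\Theta_r(u_k)\Big|<\eta
\qquad(r\in\mathcal N).
\]
If $u_k\in F+\Fin$, then $\Theta_r(u_k)$ is constant on $\mathcal N$. We
absorb such terms into $c_0$ before rounding the coefficients. So we may
assume that no $u_k$ lies in $F+\Fin$.

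\emph{Step 2: the other terms average to zero.}
Write $u_k=h_k(y(s))$ with $h_k$ total, and put $\omega_k(r)=\cis h_k(y(r))$.
Apply Lemma~\ref{lem:generic}(2) to $u_k$, with $\st\tau=\pi/v$. In each model
this gives an infinitesimal $\sigma_k$ such that
$\omega_k(r+\sigma_k)+\omega_k(r)$ is infinitesimal whenever $\st r=s_0$. Thus
\[
\Big|U(r)-c_0-\sum_kc_k\omega_k(r)\Big|<\eta,\qquad
\Big|\sum_kc_k\big(\omega_k(r+\sigma_k)+\omega_k(r)\big)\Big|<\eta
\]
for all $r\in\mathcal N$. By saturation, both inequalities hold, in both
models, on some open interval with rational endpoints around $s_0$.

Let $p<q$ be rationals in that interval. By translation invariance, the
integrals of $\omega_k(r+\sigma_k)$ and $\omega_k(r)$ over $[p,q]$ differ
infinitesimally. Integrating the real parts in the two inequalities gives
\begin{equation}\label{eq:local}
\Big|\st\int_p^qU(r)\,dr-(q-p)\operatorname{Re}c_0\Big|\leq2\eta(q-p)
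\end{equation}
in both models, with the same $c_0$.

\emph{Step 3: the integrals agree.}
For rational $q$, let $\Delta(q)$ be the difference between the values of
$\st\int_0^qU$ in $K$ and in $K'$. This function is Lipschitz, so it extends
to $\R$. By \eqref{eq:local}, it is $4\eta$-Lipschitz near $s_0$. Since $\eta$
was arbitrary, $\Delta'(s_0)=0$. This holds outside a countable set, so
$\Delta$ is constant. Hence $\Delta(\varepsilon)=\Delta(0)=0$, which proves
\eqref{eq:value}.

To prove continuity of the integrands, take for $K$ and $K'$ an
$\aleph_1$-saturated elementary extension of the real structure. Take
$F\subseteq\R$ containing the real parameters and the real and imaginary parts
of the required $E(\lambda t)$, and let $\iota$ be the identity. As $M$ has no
new element, $M\subseteq\Fin$. So $\Theta_r$ is constant on $\mathcal N$, and
Step 1 gives $\st U(r)=U(s_0)$ whenever $\st r=s_0$. By saturation, the real
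function $U$ is continuous at $s_0$. Thus every integral in
Definition~\ref{def:value} is a Riemann integral.

Finally, let $\phi$ be closed, with real value $V$. By \eqref{eq:value},
$\st V_\phi=V$ in every model. So $p<V_\phi<q$ is provable for all rationals
$p<V<q$. Enumerate proofs until such bounds appear with $q-p<2^{-n}$. They are
correct by soundness.
\end{proof}

\subsection{Limits of the Calculus}

\begin{theorem}\label{thm:limits}
\leavevmode
\begin{enumerate}
\item No sound, recursively enumerable calculus proves $\phi^0$ for all closed
window formulas for which $\phi^\square$ is true. None proves $\phi^\dia$ for
all those for which $\phi^0$ is true. Both statements hold already for linear
equations.
\item Suppose that the equation $u'=cw,\ w'=-cu,\ q'=c,\ c'=0$ is admitted
with no bounds. Then no algorithm separates the closed formulas for which
$\phi^\square$ is true from those for which $\phi^\dia$ is false. In
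particular, $V_\phi$ cannot be approximated algorithmically.
\end{enumerate}
\end{theorem}
\begin{proof}
We encode integers by zeros of the sine, following Richardson~\cite{Ric68}.
The set of integer polynomials $P(n_1,\dots,n_k)$ with no zero in $\N^k$ is
not recursively enumerable~\cite{Mat93}.

(1) Take $k+1$ copies of $u'=w,\ w'=-u,\ q'=c,\ c'=0$, indexed $0,\dots,k$ and
started at $(u,w,q,c)=(0,1,0,1)$. Then $u_l=\sin q_l$. Let $\mathsf S$
abbreviate these initializations, followed by one window at time $t_l$ for
each copy. Write $n_l=q_l/q_0$, and let $Z$ say that $3<q_0<4$ and all $u_l$
vanish. Then $Z$ holds exactly when $q_0=\pi$ and all $n_l$ are integers. With
denominators cleared, put
\begin{align*}
\phi_1&\equiv\forall t\geq0.\ \mathsf S\,\big(\neg Z\vee P(n)\neq0\big),\\
\phi_2&\equiv\forall z\geq0.\ \exists t\geq0.\ \mathsf S\,
\Big(Z\wedge P(n)\neq0\wedge\bigwedge_{l=1}^k n_l\leq z_l<n_l+1\Big).
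\end{align*}
Each of $\phi_1^\square$, $\phi_1^0$, $\phi_2^0$ and $\phi_2^\dia$ says that
$P$ has no zero in $\N^k$. Either calculus would enumerate these polynomials.

(2) Use the quadratic equation in $\mathsf S$, with a common value $c>0$.
Again $u_l=\sin q_l$. Suppose that $3<q_0<4$, and let $m_l\in\N$ be nearest to
$q_l/\pi$. Then $m_0=1$ and $|q_l-m_l\pi|\leq2|u_l|$. It follows that
\[
|n_l-m_l|\leq(1+q_l)\sum_j|u_j|,\qquad 0\leq n_l,m_l\leq1+q_l .
\]
Bounding the gradient of $P$, we can compute a polynomial $W$ with
$|P(n)-P(m)|\leq W(q)\sum_j|u_j|$. Put
\[
\phi_3\equiv\exists c>0.\ \exists t\geq0.\ \mathsf S\,
\Big(3<q_0<4\ \wedge\ |P(n)|+W(q)\sum_j|u_j|<1\Big).
\]
If $\phi_3^\dia$ holds, then $|P(m)|<1$, so $P(m)=0$. Conversely, let $P(m)=0$
and take $t_l=m_l\pi/c$, with $m_0=1$. A delay changes $q_l$ by at most
$c\varepsilon$. So $\phi_3^\square$ holds, by taking $c$ small enough. A
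separating algorithm would therefore decide whether $P$ has a zero.
\end{proof}

Rescaling time in (2) shows that window widths cannot be quantified variables,
even for linear equations. Unrestricted repetition must also be excluded,
since loops simulate counter machines without any flow. Loops with a fixed
bound on the number of iterations can be unrolled.

\section{Future Work}\label{sec:future}

Three questions remain open.
\begin{itemize}
\item \emph{Complexity.} Our algorithms search for proofs, and the termination
argument gives no bound. A direct algorithm for Corollary~\ref{cor:linear}
would be a first step toward an implementation.
\item \emph{Derivation in \dl.} Our calculus is a first-order theory. We have
not shown that all its axioms are derivable in the standard \dl calculus,
which would let existing provers check its proofs.
\item \emph{Unbounded nonlinear flows.} The proofs use a flow only through
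(mv) and Lemma~\ref{lem:expand}. Theorem~\ref{thm:limits} shows that the
results fail for some quadratic flows. It would be useful to know for which
nonlinear flows they hold without bounds.
\end{itemize}

\section{Related Work}\label{sec:related}

We take the semantics of programs and interval modalities from Ahmad and
Jeannin~\cite{AJ21}, but use none of their proof rules. Alur, Feder and
Henzinger~\cite{AFH96} obtained decidability for timed automata by forbidding
punctual intervals in specifications. Henzinger and Raskin~\cite{HR00} showed
that robustness in time does not by itself make timed and hybrid automata with
cycles decidable. The readings in Corollary~\ref{cor:linear}(1) are close to
the time robustness of Donz\'e and Maler~\cite{DM10}. Averaging over a window
is related to the averaged operators of Akazaki and Hasuo~\cite{AH15}. These
last two works evaluate individual signals.

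Gao, Avigad and Clarke~\cite{GAC12} decide sentences with bounded quantifiers
up to a perturbation of their inequalities. Platzer and Qian~\cite{PQ25} give
an approximately complete axiomatization for bounded formulas with
differentially defined functions. They place a formula between a universal and
an existential perturbation of its function values, and our strong and weak
readings follow that pattern. We perturb only the time at which a flow is
read, and our quantifiers are unbounded. Abou El Wafa and Platzer~\cite{AP26}
prove exact completeness for reachability formulas with strict inequalities
and bounded universal quantifiers. Their fragment allows repetition in diamond
modalities, so it is incomparable with ours. Qian and Platzer~\cite{QP26}
prove the linear fragment of \dl complete for topologically open properties of
linear equations.

For linear dynamics, Lafferriere, Pappas and Yovine~\cite{LPY01} decide exact
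reachability under restrictions on the eigenvalues. Chonev, Ouaknine and
Worrell~\cite{COW16} decide the existence of zeros on bounded intervals
assuming Schanuel's conjecture, and relate the unbounded problem to
Diophantine approximation. Other approaches use invariants~\cite{AKOW20} or
perturbed orbits~\cite{DKMOSW22}. The theory of the real exponential field is
decidable under Schanuel's conjecture~\cite{MW96}, and then has a natural
axiomatization~\cite{BG26}. Our results do not decide these exact problems.

The proofs borrow from several sources. Lemmas~\ref{lem:steer}
and~\ref{lem:phase} draw on the study of o-minimal flows in tori~\cite{PS18},
and Lemma~\ref{lem:extend} on the embedding theorems for exponential
fields~\cite{Res93,DMM94}. Chains of Lie derivatives are used by Novikov and
Yakovenko~\cite{NY99} and by Platzer and Tan~\cite{PT20}.
Hrushovski~\cite{Hru19} treats an additive character of a finite field
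approximately while keeping field arithmetic exact, as we do with phases. The
step that connects these tools to timing is Lemma~\ref{lem:generic}.

\section{Conclusion}\label{sec:conclusion}

For loop-free hybrid programs whose equations are linear with constant
rational coefficients or polynomial and bounded, an arbitrarily small
tolerance in time removes the need for an oracle. A specification that is true
when its windows are read with $\square$ is provable when they are read with
$\dia$. When the instants are drawn uniformly at random, its optimal
probability of satisfaction is computable. Neither result needs a tolerance in
the state, a bound on the quantifiers, or a time horizon for the linear flows.

\begin{thebibliography}{99}\small

\bibitem{AP26} N.~Abou El Wafa and A.~Platzer. Complete robust hybrid systems
reachability. arXiv:2602.22853, 2026.

\bibitem{AJ21} H.~Ahmad and J.-B.~Jeannin. A program logic to verify signal
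temporal logic specifications of hybrid systems. In \emph{HSCC}, 2021.
Extended technical report, arXiv, March 2021.

\bibitem{AH15} T.~Akazaki and I.~Hasuo. Time robustness in MTL and
expressivity in hybrid system falsification. In \emph{CAV}, 2015.

\bibitem{AKOW20} S.~Almagor, E.~Kelmendi, J.~Ouaknine and J.~Worrell.
Invariants for continuous linear dynamical systems. In \emph{ICALP}, 2020.

\bibitem{AFH96} R.~Alur, T.~Feder and T.~A.~Henzinger. The benefits of
relaxing punctuality. \emph{J.~ACM} 43, 1996.

\bibitem{Ban23} S.~Banach. Sur le probl\`eme de la mesure. \emph{Fund.\ Math.}
4, 1923.

\bibitem{BG26} A.~Berarducci and F.~Gallinaro. On the elementary theory of the
real exponential field. arXiv:2603.08365, 2026.

\bibitem{COW16} V.~Chonev, J.~Ouaknine and J.~Worrell. On the Skolem problem
for continuous linear dynamical systems. In \emph{ICALP}, 2016.

\bibitem{DKMOSW22} J.~D'Costa, T.~Karimov, R.~Majumdar, J.~Ouaknine,
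M.~Salamati and J.~Worrell. The pseudo-reachability problem for diagonalisable
linear dynamical systems. arXiv:2204.12253, 2022.

\bibitem{DM10} A.~Donz\'e and O.~Maler. Robust satisfaction of temporal logic
over real-valued signals. In \emph{FORMATS}, 2010.

\bibitem{vdD98} L.~van den Dries. \emph{Tame Topology and O-minimal
Structures}. Cambridge University Press, 1998.

\bibitem{DMM94} L.~van den Dries, A.~Macintyre and D.~Marker. The elementary
theory of restricted analytic fields with exponentiation. \emph{Ann.\ of
Math.} 140, 1994.

\bibitem{GAC12} S.~Gao, J.~Avigad and E.~M.~Clarke. Delta-decidability over
the reals. In \emph{LICS}, 2012.

\bibitem{HR00} T.~A.~Henzinger and J.-F.~Raskin. Robust undecidability of
timed and hybrid systems. In \emph{HSCC}, 2000.

\bibitem{Hru19} E.~Hrushovski. Ax's theorem with an additive character.
arXiv:1911.01096, 2019.

\bibitem{LPY01} G.~Lafferriere, G.~J.~Pappas and S.~Yovine. Symbolic
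reachability computation for families of linear vector fields.
\emph{J.~Symbolic Comput.} 32, 2001.

\bibitem{MW96} A.~Macintyre and A.~J.~Wilkie. On the decidability of the real
exponential field. In \emph{Kreiseliana}, A~K~Peters, 1996.

\bibitem{MN04} O.~Maler and D.~Nickovic. Monitoring temporal properties of
continuous signals. In \emph{FORMATS/FTRTFT}, 2004.

\bibitem{Mat93} Yu.~Matiyasevich. \emph{Hilbert's Tenth Problem}. MIT Press,
1993.

\bibitem{NY99} D.~Novikov and S.~Yakovenko. Trajectories of polynomial vector
fields and ascending chains of polynomial ideals. \emph{Ann.\ Inst.\ Fourier}
49, 1999.

\bibitem{PS18} Y.~Peterzil and S.~Starchenko. Algebraic and o-minimal flows on
complex and real tori. \emph{Adv.\ Math.} 333, 2018.

\bibitem{Pla08} A.~Platzer. Differential dynamic logic for hybrid systems.
\emph{J.~Autom.\ Reasoning} 41, 2008.

\bibitem{PQ25} A.~Platzer and L.~Qian. Approximate axiomatization for
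differentially-defined functions. arXiv:2506.08233, 2025.

\bibitem{PT20} A.~Platzer and Y.~K.~Tan. Differential equation invariance
axiomatization. \emph{J.~ACM} 67, 2020.

\bibitem{QP26} L.~Qian and A.~Platzer. Linear axiomatization of linear
differential equations. arXiv:2610.28460, 2026.

\bibitem{Res93} J.-P.~Ressayre. Integer parts of real closed exponential
fields. In \emph{Arithmetic, Proof Theory, and Computational Complexity},
Oxford University Press, 1993.

\bibitem{Ric68} D.~Richardson. Some undecidable problems involving elementary
functions of a real variable. \emph{J.~Symbolic Logic} 33, 1968.

\end{thebibliography}
\end{document}
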